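# What Forgetting Costs: Time, Memory and Accuracy in Data Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

When a person withdraws their data, a trained model should be replaced by one distributed as if the data had never been collected. Ginart, Guan, Valiant and Zou asked how fast this can be done for general learning problems, and how the answer depends on memory and accuracy. We answer this up to constant factors, measuring time by the number of retained records that must be read. Consider minimizing a bounded loss over $2^b$ models to excess risk $\epsilon$, with $n$ records and $M$ bits of stored state. For $b\gtrsim\log n$ and $n^2\le M\le 2^{0.9b}$, the optimal cost per deletion, in the worst case over problems, is
$$\Theta\left(\frac{b^2}{\epsilon^3\,n\log M}\right).$$
At the optimal statistical rate this is $\Theta(\sqrt{bn}/\log M)$. Memory therefore helps, but only logarithmically. The lower bound is unconditional and allows unlimited computation. It holds for decision stumps, i.i.d. data and uniformly random requests. For worst-case requests it also holds for approximate deletion.

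## 1 Introduction

Picture a biobank that has used half a million records to select one predictor from an enormous number of candidates. Participants withdraw one at a time. The remaining records are still on disk, so each request could be honored by repeating the selection. The curator would like to touch far fewer records than that, and is willing to store some metadata and give up a little accuracy in return. *What are the exchange rates between these resources?*

Ginart, Guan, Valiant and Zou [10] formalized this problem. Their deletion operation has access to the dataset, the model and the metadata, and must reproduce the distribution of a fresh training run. They asked when deletion can be faster than retraining, and how a limit on metadata affects it. They listed tight bounds for decision trees and for stochastic optimization as open. They also singled out the tension between deletion time and statistical performance as the central design difficulty.

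Much of the later progress exploits linearity or convexity. Lower bounds face a basic obstacle. The designer chooses the learning algorithm, the metadata can be any function of the data, and the deletion operation can inspect the data adaptively. A bound on how often the model changes is not enough, because the replacement may have been prepared in advance. Our algorithm does exactly this, and our lower bound shows how far such preparation can go.

We make three contributions.

**(1)** We give an exact deletion algorithm for every bounded loss on a finite model class. It keeps a pool of spare models whose size carries no trace of past requests (Theorem 4.1).

**(2)** We prove a matching lower bound against all algorithms (Theorem 4.2). This is the main result.

**(3)** We determine when deletion efficiency in the sense of [10] is possible for general problems. With $b=n^{o(1)}$, excess risk $n^{-\beta}$ and $n^\alpha$ requests, the boundary is $\alpha=2-3\beta$. At the optimal statistical rate it is $\alpha=1/2$ (Corollary 4.4).

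## 2 Related Works

**Exact deletion.** Known methods use additive statistics [5, 20], quantization [10], sharding [1, 10] and cached tree statistics [2]. Ullah et al. [22] and Ullah and Arora [21] combine total variation stability with rejection sampling, and obtain risk guarantees for convex losses. For an arbitrary loss, the subsampling approach of [22] trains on about $b/\epsilon^2$ records and retrains when one of them is deleted. This costs about $b^2/(\epsilon^4n)$ reads per request, which is no saving at the optimal statistical rate.

**Lower bounds for deletion.** Ullah et al. [22] bound the risk of stable algorithms. Van Waerebeke et al. [23] study the complexity of first-order approximate unlearning. The memory bounds of [6, 9, 16] concern deletion without access to the retained data. Regehr, Kamath and Lowy [17] determine statistical rates for approximate unlearning [11, 18] with smooth strongly convex losses, and leave open the rates under storage or computational constraints. We know of no earlier tight trade-off between time and memory for unrestricted deletion operations that can read the retained data.

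**Techniques we borrow.** Our learner samples from the exponential mechanism [13], and updating one such sample by rejection is standard. The behavior of the weights $1/j$ under thinning is familiar from Fisher's logarithmic series [7]. Our lower bound uses the fingerprinting method [4], specifically the beta-prior identity that Steinke and Ullman [19] used for private selection. It also uses the usual information argument for the index problem [12].

Our cost model is that of systematic data structures [8]. Revealing an index only after preprocessing is reminiscent of the multiphase problem [15]. Exact deletion is a form of history independence [14], for which comparison-based lower bounds appear in [3]. The new ingredients here are the history-independent pool, a fingerprinting bound for readers with advice, and a reduction that charges many separate relearning tasks to one stream of random requests.

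## 3 Problem Formulation

A *learning problem* is a set $\mathcal H$ of $N=2^b$ models with a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. For a distribution $P$ on $\mathcal Z$, write $\mathrm{risk}_P(h)=\mathbf E_{z\sim P}\,\ell(h,z)$. A dataset is a family of records $D=(z_i)_{i\in I}$ with identifiers $I\subseteq[n]$ and $|I|\ge n/2$. Removing record $i$ gives $D_{-i}$. Requests never reduce the size below $n/2$.

Our hard problem is *stump selection*. An example has $N$ features $x_c\in\{\pm1\}$ and a label $y$, and stump $c$ predicts $x_c$. Setting $z_c=yx_c$, we take $\mathcal Z=\{\pm1\}^N$ and $\ell(c,z)=(1-z_c)/2$.

A *state* is an $M$-bit string that specifies a model in $\mathcal H$ together with any metadata. A learning algorithm $A$ maps a dataset to a state. An operation $R$ maps a dataset, a state and an identifier to a new state. Both may use fresh randomness.

**Definition 3.1 (Accuracy).** $A$ is *$\epsilon$-accurate* if, for every $P$ and $I$, the model $h$ trained on $D\sim P^I$ satisfies $\mathbf E\,\mathrm{risk}_P(h)\le\min_{h'}\mathrm{risk}_P(h')+\epsilon$.

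**Definition 3.2 (Deletion).** Following [10], $R$ is *exact* if the states $R(D,A(D),i)$ and $A(D_{-i})$ have the same distribution for all $D$ and $i$. It is *$\delta$-approximate* if, for every dataset and fixed request sequence, the final model is within total variation distance $\delta$ of the model that $A$ trains on the remaining records.

By induction, exactness extends to every request sequence chosen independently of the algorithms' randomness. The approximate notion places no condition on the metadata.

**The cost of an operation.** Both algorithms know $I$, and $R$ is handed the record being deleted. Any other record costs one *read*, which reveals it entirely. Computation and scratch space are free, but only the state and the dataset persist between operations. A lower bound on reads is therefore a lower bound on running time.

**The online setting.** We draw $D\sim P^{[n]}$, train once, and serve $m\le n/2$ requests chosen uniformly without replacement. The *online cost* is the expected total number of reads, maximized over $P$. As in [10], a method is *$\alpha$-deletion efficient* if its amortized cost is $O(n^{1-\alpha})$ for $m=\Theta(n^\alpha)$. Equivalently, its online cost is $O(n)$.

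## 4 The Optimal Trade-off

### 4.1 Pooled Gibbs Sampling

Assume $8\sqrt{b/n}\le\epsilon\le1$, and set $q=64b/(\epsilon^2n)$ and $\lambda=\epsilon/4$. For $S\subseteq I$, define
$$G_S(h)\propto\exp\Big(-\lambda\sum_{i\in S}\ell(h,z_i)\Big).$$
Fix a pool capacity $L\ge1$ and let $H_L=\sum_{j\le L}1/j$.

> **Algorithm 1: Training**
> 1. Put each identifier in $S$ independently with probability $q$, and read these records.
> 2. Draw $j\in[L]$ with probability $1/(jH_L)$.
> 3. Store $S$ and a list of $j$ independent samples from $G_S$, called the pool. The model is the first entry of the pool.

> **Algorithm 2: Deleting record $i$**
> 1. If $i\notin S$, do nothing and stop.
> 2. Keep each entry $h$ of the pool independently with probability $e^{-\lambda(1-\ell(h,z_i))}$.
> 3. If the pool is now empty:
>    - Read $S\setminus\{i\}$ and compute $\rho=\sum_hG_S(h)e^{-\lambda(1-\ell(h,z_i))}$.
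>    - Draw $j\in[L]$ with probability proportional to $\Pr[\mathrm{Bin}(L,\rho)<j]/j$.
>    - Fill the pool with $j$ independent samples from $G_{S\setminus\{i\}}$.
> 4. Remove $i$ from $S$.

Step 2 turns samples from $G_S$ into samples from $G_{S\setminus\{i\}}$, at the price of losing a few. A pool that always started full would reveal past deletions through its size. The harmonic law avoids this. Thinning never increases the probability of any positive size, so step 3 can restore exactly the missing mass.

**Theorem 4.1.** *For every learning problem, Algorithm 1 is $\epsilon$-accurate and Algorithm 2 is exact. The state fits in $n+L(b+1)$ bits. Training takes at most $64b/\epsilon^2$ expected reads. On every dataset, each request of a fixed sequence takes at most*
$$\frac{1024\,b^2}{\epsilon^3\,n\,H_L}$$
*expected reads.*

The proof is in Appendix A.1.

### 4.2 A Matching Lower Bound

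We work in the following range, and have not optimized its constants:
$$b\ge200\log_2n,\qquad 1\le M\le2^{0.9b},\qquad 8\sqrt{b/n}\le\epsilon\le10^{-4}.\tag{1}$$
All implicit constants are absolute.

**Theorem 4.2.** *Assume (1), and let $A$ be an $\epsilon$-accurate algorithm for stump selection with $M$-bit states.*

*(a) If $R$ is exact, then for every $m\le n/2$ the online cost is*
$$\Omega\left(\frac b{\epsilon^2}+\frac{m\,b^2}{\epsilon^3\,n\log(Mn)}\right).$$

*(b) If $R$ is $\frac1{500}$-approximate, then there are a dataset and a fixed sequence of $O(\epsilon n\log(Mn)/b)$ requests on which $R$ makes $\Omega(b/\epsilon^2)$ expected reads, not counting training.*

Part (b) gives the same cost per request as part (a). Thus, for worst-case requests, the rate is not improved by allowing a small constant error in distribution, even if the metadata may remember deleted records.

The proof is in Appendix A.2, and the idea is as follows. A stump is specified by the positions of $K\approx b/\log(Mn)$ switches and by one further index. Each switch has far more positions than the state has bits. For each setting of the switches, finding a good index is an independent task that needs $b/\epsilon^2$ records.

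Deleting about $\epsilon n/K$ records makes a new position of one switch preferable by about $\epsilon/K$. Accuracy alone would let $R$ ignore so small a change. A fresh learner, however, does not know which switch moved last, and must respect many of them. Since $R$ has to imitate that learner, it must often follow the switch. The state holds almost no information about the new position, so $R$ has to learn again from the records.

### 4.3 Amortized Complexity in the Online Deletion Setting

Let $\mathrm{Cost}^*$ be the best online cost achievable with exact deletion, $\epsilon$-accuracy and $M$-bit states, in the worst case over problems with $2^b$ models.

**Corollary 4.3.** *Assume (1) and $M\ge n^2$. For every $m\le n/2$,*
$$\mathrm{Cost}^*=\Theta\left(\frac b{\epsilon^2}+m\cdot\frac{b^2}{\epsilon^3\,n\log M}\right).$$
*The same formula holds for stump selection alone. For $2n\le M<n^2$, it holds up to a factor $O(\log n)$.*

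**Corollary 4.4.** *Assume (1), $M\ge2n$ and $b=n^{o(1)}$, and fix $\alpha\in(0,1)$.*

*(a) Let $\epsilon=n^{-\beta}$ with $0<\beta<1/2$. If $\alpha<2-3\beta$, every problem has an $\alpha$-deletion efficient method. If $\alpha>2-3\beta$, stump selection has none.*

*(b) For $\epsilon=8\sqrt{b/n}$, the same holds with threshold $\alpha=1/2$.*

So a general method that is deletion efficient for every $\alpha<1$ must accept excess risk $n^{-1/3-o(1)}$, although the data support $n^{-1/2+o(1)}$.

## 5 Discussion

**The extremes of memory.** With $\epsilon=8\sqrt{b/n}$ and $L=1$, we have $S=I$. Algorithm 2 then needs no metadata and makes $O(\sqrt{bn})$ expected reads. At the other extreme, $O(2^b\log n)$ bits hold the error count of every stump, and deletion needs no reads. Some upper limit on $M$ is therefore necessary in Theorem 4.2.

**Reads and computation.** Theorem 4.1 bounds data access. For stumps, the number of arithmetic operations is nearly linear in the number of feature values read or handed over. For a general loss, sampling from $G_S$ may take time exponential in $b$.

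**Scope of the lower bound.** Stump records are longer than the state, which prevents the state from holding a copy of the data. They have polynomial length when $b=O(\log n)$. For larger $b$, the natural reading is that records are short names and the loss is a black box. One read then buys unlimited queries to $\ell(\cdot,z_i)$ during one operation. The bound requires the output to lie in $\mathcal H$. It does not rule out faster methods for structured problems such as $k$-means or ridge regression.

## 6 Conclusion

For general bounded losses, deletion costs $\Theta(b^2/(\epsilon^3n\log M))$ reads per request throughout the range of Corollary 4.3. Improving on this requires structure in the problem or memory comparable to the number of models. Two questions remain open: the trade-off for learners whose output may lie outside $\mathcal H$, and the trade-off for requests chosen with knowledge of the state.

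## References

[1] L. Bourtoule et al. Machine unlearning. IEEE S&P, 2021.

[2] J. Brophy and D. Lowd. Machine unlearning for random forests. ICML, 2021.

[3] N. Buchbinder and E. Petrank. Lower and upper bounds on obtaining history independence. CRYPTO, 2003.

[4] M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[5] Y. Cao and J. Yang. Towards making systems forget with machine unlearning. IEEE S&P, 2015.

[6] Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari and A. Shetty. The space complexity of learning-unlearning algorithms. COLT, 2025.

[7] R. Fisher, A. Corbet and C. Williams. The relation between the number of species and the number of individuals in a random sample of an animal population. J. Animal Ecology, 1943.

[8] A. Gál and P. B. Miltersen. The cell probe complexity of succinct data structures. Theoretical Computer Science, 2007.

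[9] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sekhari and C. Zhang. Ticketed learning-unlearning schemes. COLT, 2023.

[10] A. Ginart, M. Guan, G. Valiant and J. Zou. Making AI forget you: Data deletion in machine learning. NeurIPS, 2019.

[11] C. Guo, T. Goldstein, A. Hannun and L. van der Maaten. Certified data removal from machine learning models. ICML, 2020.

[12] I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. Computational Complexity, 1999.

[13] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[14] M. Naor and V. Teague. Anti-persistence: History independent data structures. STOC, 2001.

[15] M. Pătraşcu. Towards polynomial lower bounds for dynamic problems. STOC, 2010.

[16] L. Radić, V. Singhal and A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.

[17] M. Regehr, G. Kamath and A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.

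[18] A. Sekhari, J. Acharya, G. Kamath and A. T. Suresh. Remember what you want to forget: Algorithms for machine unlearning. NeurIPS, 2021.

[19] T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.

[20] A. Tavory, S. Gade, T. Sarig, N. Touitou and I. Guy. Exact unlearning via quantized sufficient statistics. arXiv:2610.07197, 2026.

[21] E. Ullah and R. Arora. From adaptive query release to machine unlearning. ICML, 2023.

[22] E. Ullah, T. Mai, A. Rao, R. Rossi and R. Arora. Machine unlearning via algorithmic stability. COLT, 2021.

[23] M. Van Waerebeke, M. Lorenzi, G. Neglia and K. Scaman. When to forget? Complexity trade-offs in machine unlearning. ICML, 2025.

## A Mathematical Details

### A.1 Proof of Theorem 4.1

The set $S$ takes $n$ bits. Each of the $L$ pool slots takes $b$ bits and an occupancy flag.

*Proof (Correctness).* The set $S\setminus\{i\}$ is distributed as the subsample drawn from $D_{-i}$. It suffices to show that, given $S$, the final pool is distributed as a fresh pool for $S\setminus\{i\}$. This is immediate if $i\notin S$, so let $i\in S$.

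We have
$$G_S(h)\,e^{-\lambda(1-\ell(h,z_i))}=\rho\,G_{S\setminus\{i\}}(h).$$
Hence each entry survives independently with probability $\rho$. Given their number, the survivors are independent samples from $G_{S\setminus\{i\}}$. For $j\ge1$, the probability of exactly $j$ survivors is
$$\sum_{l=j}^L\frac1{lH_L}\binom lj\rho^j(1-\rho)^{l-j}
=\frac1{jH_L}\sum_{l=j}^L\binom{l-1}{j-1}\rho^j(1-\rho)^{l-j}
=\frac{\Pr[\mathrm{Bin}(L,\rho)\ge j]}{jH_L}.$$
The last step sums over the time of the $j$-th success in $L$ trials.

The pool therefore empties with probability $\sum_j\Pr[\mathrm{Bin}(L,\rho)<j]/(jH_L)$, and step 3 assigns the $j$-th term of this sum to size $j$. The final size is $j$ with probability $1/(jH_L)$, as required.

*Proof (Cost).* Training reads at most $qn=64b/\epsilon^2$ records in expectation. Given $S\ni i$, we have $\rho\ge e^{-\lambda}$, so the pool empties with probability
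$$\sum_{l=1}^L\frac{(1-\rho)^l}{lH_L}\le\frac{-\ln\rho}{H_L}\le\frac\lambda{H_L}.$$
The event $i\in S$ has probability $q$ and is independent of $S\setminus\{i\}$. The expected number of reads is thus at most $q\cdot qn\cdot\lambda/H_L$, which is the stated bound. By exactness, it applies to every later request too.

*Proof (Accuracy).* Condition on $S$ and put $s=|S|$. By the Gibbs variational principle, a sample from $G_S$ has expected average loss on $S$ within $\ln N/(\lambda s)$ of the minimum. That minimum has expectation at most $\min_h\mathrm{risk}_P(h)$. By Hoeffding's maximal inequality, the largest excess of risk over average loss has expectation at most $\sqrt{\ln N/(2s)}$.

For $s\ge16b/\epsilon^2$, the expected excess risk is therefore at most $\epsilon/4+\epsilon/5$. Since $\mathbf E|S|\ge32b/\epsilon^2$, a Chernoff bound shows that smaller $s$ has probability at most $e^{-4b/\epsilon^2}\le\epsilon/4$. ∎

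### A.2 Proof of Theorem 4.2

We bound what a reader with advice can learn, and then define the hard distributions. Next we show that moving one switch is expensive. Finally we charge this expense to random requests.

Set
$$\tau=16\epsilon,\qquad \kappa=\frac b{1000\tau^2},\qquad t_0=120\tau.$$
Let $p$ be the least power of two with $p\ge Mn^8$, and set
$$K=\left\lfloor\frac{0.95\,b}{\log_2p}\right\rfloor,\qquad J=\frac N{p^K},\qquad m_0=\left\lceil\frac{2nt_0}K\right\rceil.$$
By (1), $\log_2p\le0.95b$. Hence $K\ge1$, $K=\Theta(b/\log(Mn))$ and $J\ge2^{b/20}$. Condition (1) also gives
$$n\ge10,\quad t_0\le\tfrac15,\quad \tau\ge16n^{-1/2},\quad \kappa\tau\ge2,\quad m_0\le\tfrac n2,\quad m_0=O\!\left(\frac{\epsilon n\log(Mn)}b\right).$$

Let $\theta=(\theta_c)_{c\in[N]}$ have independent coordinates with density proportional to $(1-x^2)^\kappa$ on $[-1,1]$.

#### A.2.1 Reading with Advice

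Given $\theta$, let $X\in\{\pm1\}^{n\times N}$ have independent entries with $\mathbf EX_{ic}=\theta_c$. Fix a partition of the columns into blocks $B_1,\dots,B_p$.

**Lemma A.1.** *Let $\xi$ be independent of $(\theta,X)$. Let $\omega$ and $V$ be functions of $\xi$, with $V$ uniform on $[p]$ and independent of $\omega$. Let $\sigma=\sigma(X,\omega)$ be an $M$-bit string. A deterministic reader receives $(\xi,\sigma)$, adaptively reads $Q$ distinct rows of $X$, and outputs a column $o$. For every event $\mathcal E$ determined by $\xi$ with $\Pr[\mathcal E]\ge1/(2n)$,*
$$\mathbf E\big[\theta_o\mathbf 1\{o\in B_V\}\,\big|\,\mathcal E\big]\le\frac{\sqrt{2b\,\mathbf E[Q\mid\mathcal E]}+1}{2\kappa}.$$

*Proof.* **The advice says little about block $V$.** Write $X_{i,u}$ for the part of row $i$ in block $B_u$, and $X_{-i}$ for the other rows. Let $\delta_{i,u}$ be the total variation distance between the law of $X_{i,u}$ given $(\theta,\omega,X_{-i},\sigma)$ and its law given $\theta$.

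The blocks of row $i$ are independent given $(\theta,\omega,X_{-i})$, so the conditional mutual informations satisfy
$$\sum_{u=1}^p \mathrm I(X_{i,u};\sigma\mid\theta,\omega,X_{-i})\le M\ln2.$$
The index $V$ is uniform and independent of $(\theta,\omega,X)$. The inequalities of Pinsker and Jensen give $\mathbf E\delta_{i,V}\le\sqrt{M/p}\le n^{-4}$. Therefore
$$\sum_{i=1}^n\mathbf E[\delta_{i,V}\mid\mathcal E]\le2n^{-2}.\tag{2}$$
Conditioning on all of $\xi$ in place of $\omega$ does not change the law that defines $\delta_{i,u}$, because $\xi$ is independent of $(\theta,X)$. For the rest of the proof, all probabilities are conditioned on $\mathcal E$. This preserves the independence of $\xi$ and $(\theta,X)$.

**The fingerprinting identity.** Fix $\xi$ and a column $c$. Let $f=\mathbf 1\{o=c\}$ and $g(x)=\mathbf E[f\mid\theta_c=x]$. Differentiating the likelihood of column $c$ gives
$$(1-x^2)g'(x)=\mathbf E\Big[f\sum_i(X_{ic}-x)\,\Big|\,\theta_c=x\Big].$$
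Integration by parts gives $\mathbf E[(1-\theta_c^2)g'(\theta_c)]=2(\kappa+1)\mathbf E[\theta_cg(\theta_c)]$. Summing over $c\in B_V$ and averaging over $\xi$, we obtain
$$2(\kappa+1)\,\mathbf E\big[\theta_o\mathbf 1\{o\in B_V\}\big]=\mathbf E\Big[\mathbf 1\{o\in B_V\}\sum_{i=1}^n(X_{io}-\theta_o)\Big].\tag{3}$$
We split the sum on the right into unread and read rows.

**Unread rows.** The event that row $i$ is unread and $o=c$ is determined by $(\xi,\sigma,X_{-i})$. Given these variables and $\theta$, the mean of $X_{ic}-\theta_c$ is at most $2\delta_{i,V}$ for every $c\in B_V$. By (2), unread rows contribute at most $4n^{-2}$ to (3).

**Read rows.** List the rows as $i_1,\dots,i_n$, with the read rows first in the order of reading, followed by the others in increasing order. Put $Y_r=X_{i_r,V}$.

The event $\{i_r=i\}$ is determined by $(\xi,\sigma,X_{-i})$, and on this event so are $Y_1,\dots,Y_{r-1}$. Compare the law of $Y_r$ given $(\xi,\theta,Y_1,\dots,Y_{r-1})$ with the product law having means $(\theta_c)_{c\in B_V}$. Splitting according to the value of $i_r$ shows that their expected total variation distance is at most
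$$\sum_i\mathbf E\big[\mathbf 1\{i_r=i\}\,\delta_{i,V}\big].$$
Sum over $r$ and apply (2). By a hybrid argument, $(\xi,\theta,Y_1,\dots,Y_n)$ is within distance $2n^{-2}$ of the *ideal law*, in which the $Y_r$ are independent draws from that product law given $(\xi,\theta)$.

For $\eta>0$, define
$$W=\max_{0\le r\le n,\ c\in B_V}\Big(\eta\sum_{l\le r}(Y_{lc}-\theta_c)-\frac{\eta^2r}2\Big)\in[0,2n\eta].$$
Under the ideal law, Hoeffding's lemma shows that the exponential of the bracket is a supermartingale in $r$ for each $c$. Ville's inequality and a union bound give $\Pr[W\ge w]\le Ne^{-w}$, so $\mathbf EW\le\ln N+1\le b$. Under the true law it follows that $\mathbf EW\le b+4\eta/n$.

The contribution of read rows to (3) is pointwise at most $\eta Q/2+W/\eta$. Taking expectations and optimizing $\eta$ bounds it by $\sqrt{2b\,\mathbf EQ}+4/n$. Since $4/n+4/n^2\le1$, the lemma follows. ∎

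#### A.2.2 The Hard Distributions

Index the stumps by $c=(a,j)\in[p]^K\times[J]$, and call $a_k(c)$ the position of switch $k$. Let $v\in[p]^K$ be uniform and independent of $\theta$. The base distribution has two kinds of record.

- With probability $1/2$, it produces a *signal record*. Its coordinates $z_c$ are independent with means $\theta_c$.
- For each $k\in[K]$, with probability $1/(2K)$, it produces a *switch record of type $k$*. This draws a uniform $e\in\{\pm1\}^p$ and sets $z_c=e_{a_k(c)}$. The record is *adverse* if $e_{v_k}=-1$.

For $t\in[0,t_0]^K$, obtain $P_{\theta,v,t}$ by multiplying the mass of adverse records of type $k$ by $1-t_k$, for each $k$, and normalizing. With $\bar t=\frac1K\sum_kt_k$, the normalizing constant is $Z=1-\bar t/4\in[\frac78,1]$.

Call $t$ *large* if $\bar t\ge t_0/2$. For large $t$, put $w_k=t_k/(K\bar t)$, so that $\sum_kw_k=1$ and $w_k\le2/K$. Define
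$$\phi(c)=\sum_kw_k\mathbf 1\{a_k(c)=v_k\}.$$
Before normalization, type $k$ contributes $t_k/(4K)$ to the mean of $z_c$ if $a_k(c)=v_k$, and zero otherwise. The mean of $z_c$ under $P_{\theta,v,t}$ is therefore
$$\mu_c=\frac{\theta_c+(\bar t/2)\,\phi(c)}{2Z}.\tag{4}$$

**Lemma A.2.** *Let $\mathcal G$ be the event that $\max_j\theta_{(v,j)}\ge\tau$ and $\max_c|\theta_c|\le30\tau$. Then $\Pr[\mathcal G^c]\le1/n\le\tau/16$. In particular, $\mathbf E\max_c|\theta_c|\le31\tau$.*

*Proof.* We use $1-x\le e^{-x}$, and $1-x\ge e^{-2x}$ on $[0,\frac12]$. Since $\kappa\tau^2=b/1000$, the integral of $(1-x^2)^\kappa$ over $[-1,1]$ lies between $2\tau e^{-b/500}$ and $2$. Integrating over $[\tau,2\tau]$ and over $|x|>30\tau$ gives
$$\Pr[\theta_c\ge\tau]\ge\frac\tau2e^{-b/125},\qquad\Pr[|\theta_c|>30\tau]\le\frac{e^{-0.898b}}\tau.$$
As $J\ge e^{b/30}$ and $N=2^b$,
$$\Pr[\mathcal G^c]\le\exp\left(-\frac\tau2e^{b/40}\right)+\frac{e^{-0.2b}}\tau.$$
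This is at most $1/n$, because $b\ge200\log_2n$ and $\tau\ge16n^{-1/2}$. ∎

**Lemma A.3.** *Fix a large $t$ and a set $I$ with $|I|\ge n/2$. Draw $\theta$, $v$ and $D\sim P_{\theta,v,t}^I$, and let $o$ be the model of $A(D)$. Then*
$$\sum_kw_k\,\mathbf E\big[\theta_o\mathbf 1\{a_k(o)=v_k\}\big]\ge\frac{5\tau}8.$$

*Proof.* The left side is $\mathbf E[\theta_o\phi(o)]$. Let $\Delta=\max_c\mu_c-\mu_o\ge0$. The risk of stump $c$ is $(1-\mu_c)/2$, so accuracy gives $\mathbf E\Delta\le2\epsilon$.

On $\mathcal G$ we have $\theta_o\le30\tau\le\bar t/2$. Comparing $o$ with the best stump of the form $(v,j)$ in (4), we get
$$\theta_o\phi(o)\ \ge\ \theta_o-\frac{\bar t}2\big(1-\phi(o)\big)\ \ge\ \max_j\theta_{(v,j)}-2\Delta\ \ge\ \tau-2\Delta.$$
Outside $\mathcal G$ we have $\theta_o\phi(o)\ge-1\ge\tau-2\Delta-2$. Hence the expectation is at least $\tau-4\epsilon-\tau/8=5\tau/8$. ∎

We will combine Lemmas A.1 and A.3 through one calculation. Put
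$$Q_0=\frac{\kappa^2\tau^2}{8b}=\Theta\left(\frac b{\epsilon^2}\right).$$
For any numbers $F_k$ and $Q_k\ge0$,
$$\sum_kw_kF_k\ge\frac\tau2\quad\text{and}\quad F_k\le\frac{\sqrt{2bQ_k}+1}{2\kappa}\ \text{ for all }k\qquad\Longrightarrow\qquad\sum_kw_kQ_k\ge Q_0.\tag{5}$$
Indeed, concavity gives $\kappa\tau\le\sqrt{2b\sum_kw_kQ_k}+1$, and $\kappa\tau\ge2$.

#### A.2.3 Moving One Switch

Let $m_0\le m\le n/2$. Write $t[k{\leftarrow}s]$ for $t$ with coordinate $k$ replaced by $s$. *Experiment $(t,k)$* is the following.

1. Draw $\theta$ and $v$. Draw a uniform size in $\{n-m,\dots,n\}$ and a uniform set $I\subseteq[n]$ of that size.
2. Draw $D\sim P^I_{\theta,v,t[k\leftarrow0]}$ and run $A(D)$.
3. Give each record an independent uniform clock in $[0,1]$. Let $D(s)$ be $D$ without the adverse records of type $k$ whose clocks are at most $s$.
4. Use $R$ to delete the records of $D\setminus D(t_k)$ in clock order. Stop early if a request would reduce the size below $n-m$.

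The requests are independent of the randomness of $A$ and $R$. The datasets $D(s)$ are defined whether or not step 4 stops early.

**Lemma A.4.** *Let $s\in[0,t_0]$.*

*(i) The identifier set of $D(s)$ is independent of $(\theta,v)$ and uniform given its size. Given this set and $(\theta,v)$, the records are i.i.d. from $P_{\theta,v,t[k\leftarrow s]}$.*

*(ii) For $n-m\le\nu\le n$, we have $\Pr[|D(s)|=\nu]\le\frac2{m+1}$. If also $\nu\le n-m/2$, this probability is at least $\frac1{2(m+1)}$.*

*Proof.* Each record survives independently with probability $\rho=1-s/(4KZ_0)$, where $Z_0$ is the normalizing constant for $t[k{\leftarrow}0]$. This probability does not depend on $(\theta,v)$. Conditioning a record on survival multiplies the adverse mass of type $k$ by $1-s$ and normalizes. This proves (i).

For (ii), summing over the initial size gives
$$\Pr[|D(s)|=\nu]=\frac1{m+1}\sum_{l=\nu}^n\binom l\nu\rho^\nu(1-\rho)^{l-\nu}=\frac{\Pr[\mathrm{Bin}(n+1,1-\rho)\le n-\nu]}{\rho\,(m+1)}.$$
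The second equality sums over the time of the $(\nu+1)$-th success in $n+1$ trials. The upper bound follows from $\rho\ge1/2$. The binomial has mean at most $(n+1)t_0/(3K)\le m/4$, so Markov's inequality gives the lower bound. ∎

**Lemma A.5.** *Suppose $R$ is $\frac1{500}$-approximate, which includes the exact case. Let $t$ be large and $n-m\le\nu\le n-m/2$. Let $Q_k(t,\nu)$ be the expected number of reads by $R$ in experiment $(t,k)$, conditioned on $|D(t_k)|=\nu$. Then*
$$\sum_kQ_k(t,\nu)\ge\frac{KQ_0}2.$$

*Proof.* In experiment $(t,k)$, let $\mathcal E$ be the event $|D(t_k)|=\nu$, on which there is no early stop. Let $o$ be the final model, and put
$$F_k=\mathbf E\big[\theta_o\mathbf 1\{a_k(o)=v_k\}\,\big|\,\mathcal E\big].$$

We first bound $\sum_kw_kF_k$ from below. By Lemma A.4(i), the law of $(\theta,v,D(t_k))$ given $\mathcal E$ is the same for every $k$. It consists of the original $(\theta,v)$ and an i.i.d. sample from $P_{\theta,v,t}$ on a uniform set of $\nu$ identifiers.

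Given $\theta$, $v$, $D$ and the requests, the model $o$ is within distance $1/500$ of a model freshly trained on $D(t_k)$. Substituting the fresh model changes $F_k$ by at most $\frac2{500}\mathbf E\max_c|\theta_c|\le\tau/8$. Lemma A.3 now gives $\sum_kw_kF_k\ge\tau/2$.

To bound each $F_k$ from above, we apply Lemma A.1 with the following choices.

- Record $i$ is row $i$ of $X$ whenever it is a signal record.
- The blocks are $B_u=\{c:a_k(c)=u\}$, and $V=v_k$.
- $\omega$ consists of $I$, the record types, the switch vectors, $(v_l)_{l\ne k}$ and the randomness of $A$.
- $\xi$ consists of $\omega$, $v_k$, the clocks and the randomness of $R$.
- $\sigma=A(D)$, which is a function of $(X,\omega)$.

The variable $\xi$ is independent of $(\theta,X)$. The initial dataset has parameter $0$ in coordinate $k$, so $v_k$ is independent of $\omega$. The event $\mathcal E$ is determined by $\xi$, and has probability at least $1/(2n)$ by Lemma A.4(ii).

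Given $(\xi,\sigma)$, a reader can simulate step 4. All deleted records are switch records, which $\xi$ determines. The reader therefore needs a row of $X$ only when $R$ pays to read it. Lemma A.1 yields
$$F_k\le\frac{\sqrt{2b\,Q_k(t,\nu)}+1}{2\kappa}.$$
The claim follows from (5) and $w_k\le2/K$. ∎

*Proof of Theorem 4.2(b).* Take $m=m_0$, $\nu=n-m_0$ and any large $t$. By Lemma A.5, some $k$ has $Q_k(t,\nu)\ge Q_0/2$. The conditioned experiment is a mixture of fixed datasets and fixed sequences of at most $m_0$ requests. One of them has expected cost at least $Q_0/2$. ∎

#### A.2.4 Charging the Cost to Random Requests

*Proof of Theorem 4.2(a).* Run the online setting with $P=P_{\theta,v,t}$, where $t$ is uniform on $[0,t_0]^K$ and independent of $(\theta,v)$. It suffices to bound the cost averaged over $(\theta,v,t)$. By symmetry, $t$ is large with probability $1/2$.

**Training.** Fix a large $t$. For each $k$, apply Lemma A.1 with $A$ itself as the reader, with $\omega$ and $\sigma$ constant, and with $\mathcal E$ the sure event. The blocks and $V$ are as before, and $\xi$ holds all randomness other than $(\theta,X)$. By Lemma A.3 and (5), $A$ makes at least $Q_0$ expected reads. Averaged over $t$, training costs at least $Q_0/2$.

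If $m<m_0$, then $m=O(\epsilon n\log(Mn)/b)$, so the second term in the theorem is $O(Q_0)$ and we are done. Assume from now on that $m\ge m_0$.

**Deletions.** Let $\gamma(D,i)$ be the expected number of reads that $R$ makes on input $(D,A(D),i)$. For a uniform $I$ of size $\nu$ and $D\sim P^I_{\theta,v,t}$, define
$$\Gamma_k(\nu,t)=\mathbf E\sum_{i\in I\text{ of type }k}\gamma(D,i),\qquad\bar\gamma(\nu,t)=\mathbf E\,\frac1\nu\sum_{i\in I}\gamma(D,i),$$
where the expectations include $\theta$ and $v$. The types are disjoint, so $\sum_k\Gamma_k\le n\bar\gamma$.

By exactness, the state before each request is distributed as a fresh state for the current dataset. The $m$ random requests therefore have expected total cost
$$T=\sum_{\nu=n-m+1}^n\mathbf E_t\,\bar\gamma(\nu,t).$$

Let $Q_k(t)$ be the unconditional expected number of reads by $R$ in experiment $(t,k)$. There are at least $(m+1)/2$ integers $\nu$ in $[n-m,n-m/2]$. For large $t$, Lemmas A.4(ii) and A.5 give $\sum_kQ_k(t)\ge KQ_0/8$. Hence
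$$\mathbf E_t\sum_kQ_k(t)\ge\frac{KQ_0}{16}.\tag{6}$$

Exactness also applies inside the experiment. Given the data and the clocks, a request for $i$ on the current dataset $D'$ has expected cost $\gamma(D',i)$. A surviving adverse record of type $k$ is deleted at time $s$ with hazard rate $1/(1-s)\le2$. Thus
$$Q_k(t)\le2\int_0^{t_0}\mathbf E\Big[\mathbf 1\{|D(s)|>n-m\}\sum_{i\in D(s)\text{ of type }k}\gamma(D(s),i)\Big]\,ds.$$
By Lemma A.4, this implies
$$Q_k(t)\le\frac4{m+1}\int_0^{t_0}\sum_{\nu=n-m+1}^n\Gamma_k\big(\nu,t[k{\leftarrow}s]\big)\,ds.$$

If $t$ and $s$ are independent and uniform, then $t[k{\leftarrow}s]$ is again uniform, whichever $k$ we choose. So all $K$ experiments are charged to the same distribution of datasets, on disjoint sets of records. Averaging over $t$ and summing over $k$ gives
$$\mathbf E_t\sum_kQ_k(t)\le\frac{4t_0}{m+1}\sum_{\nu=n-m+1}^n\mathbf E_t\sum_k\Gamma_k(\nu,t)\le\frac{4t_0n}{m+1}\,T.$$
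Combining this with (6), we conclude that
$$T\ge\frac{(m+1)KQ_0}{64\,t_0\,n}=\Omega\left(\frac{m\,b^2}{\epsilon^3\,n\log(Mn)}\right).$$
Adding the training cost completes the proof. ∎

### A.3 Proofs of the Corollaries

*Proof of Corollary 4.3.* Apply Theorem 4.1 with $L=\lfloor(M-n)/(b+1)\rfloor$. Condition (1) implies $b+1\le n/4$.

If $M\ge n^2$, then $L\ge M/n\ge\sqrt M$. Hence $H_L=\Omega(\log M)$ and $\log(Mn)=O(\log M)$, and the upper bound matches Theorem 4.2(a). If $2n\le M<n^2$, then $H_L\ge1$, while both $\log M$ and $\log(Mn)$ are $\Theta(\log n)$. ∎

*Proof of Corollary 4.4.* By (1), $b$, $\log M$ and $\log(Mn)$ are all $n^{o(1)}$. For $\epsilon=n^{-\beta}$ and $m=\Theta(n^\alpha)$, Theorems 4.1 and 4.2(a) bound the optimal online cost above and below by
$$n^{2\beta+o(1)}+n^{\alpha+3\beta-1+o(1)}.$$
Since $2\beta<1$, this is $O(n)$ if $\alpha<2-3\beta$, and is not $O(n)$ if $\alpha>2-3\beta$.

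For $\epsilon=8\sqrt{b/n}$, the bounds are $\Theta(n)+n^{\alpha+1/2+o(1)}$, which gives the threshold $1/2$. ∎
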